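# One-Way Flows in Sender–Receiver Transportation Linear-Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted linear-quadratic control of transportation networks in which every flow must be nonnegative. Links have unit delay, and only storage is penalized. On every directed graph, the optimal storages are nondecreasing after the first step and constant after at most $L$ further steps, where $L$ is the length of a longest directed path. The infinite-horizon problem is therefore a finite quadratic program whose size does not depend on the state. On a directed tree, the known formula for the unconstrained value extends to all states, with isotonic regressions in place of averages, if and only if the tree avoids one four-vertex pattern. On outward trees with $N$ vertices we give an explicit piecewise linear right-inverse implementation. In its coordinates the optimal closed loop is max-consensus. It takes $O(N\log N)$ operations, which is optimal in the worst case for computation trees. For trees with a single merging vertex and discount factor $1/2$, deciding whether an optimal flow is positive is P-complete.

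## I. Introduction

This paper concerns a linear-quadratic (LQ) problem in which material is stored at the vertices of a directed graph and sent along its edges with a delay. In the usual formulation a flow may have either sign. That is appropriate for small deviations from a positive nominal flow [3]. Without a nominal flow, a negative input makes material appear at the sender one step before it leaves the receiver. We ask what remains of the graph structure of the optimal controller when material can only follow the arrows.

The closest work is that of Hansson and Löfberg [1]. For every orientation of a tree, they write the unconstrained value as a sum over the components of the superlevel sets of a height function. They also give a right-inverse (RI) implementation, which first solves for graph-adapted coordinates and then maps these to the input. Adlercreutz and Pates [2] obtain a left-inverse implementation by factorizing matrices of shift operators. Heyden, Pates, and Rantzer [3] used time-shifted storage sums to solve a path problem with production. None of these papers constrains the sign of the flows. Explicit controllers with nonnegative flows are known for related models with linear costs [4], [5].

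General constrained LQ theory does not settle the question. Its reduction to a finite horizon waits until the state is close enough to the origin for the constraints to be inactive [6], [7], and the resulting feedback is tabulated region by region [8]. With a sign constraint, as in [9], the origin lies on the boundary of the input set. Scaling the state down then never deactivates a constraint.

We work directly with the complementarity conditions and compare them at consecutive times. This yields four results for unit delays and a pure storage cost.

- On every directed graph, the optimal storages are monotone after the first step and settle in a time bounded in terms of the graph alone. Nonnegative states stay nonnegative (Theorem 1).
- We determine exactly the trees on which the height decomposition of [1] remains valid for all states (Theorem 2).
- On outward trees, we give an explicit nonlinear RI implementation and its worst-case operation count (Theorem 3 and Proposition 1).
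- On trees with one merging vertex and discount factor $1/2$, we show that the optimal feedback can evaluate arbitrary monotone Boolean circuits (Theorem 4).

*Notation.* Vector inequalities are entrywise, $x_+=\max\{x,0\}$, and $\hat e_i$ is a standard basis vector. Entry $v$ of $y_t$ is $y_{t,v}$, and $w(B)=\sum_{v\in B}w_v$. A path has distinct vertices, whereas a walk may repeat them. In a tree, $[c,z]$ is the vertex set of the path from $c$ to $z$, endpoints included.

## II. One-way transportation linear-quadratic problem

Let $G=(V,E)$ be a finite directed graph without loops, with $|V|=N$. For an edge $e:p\to c$, column $e$ of $S$ is $\hat e_p$ and column $e$ of $R$ is $\hat e_c$. Put $C=R-S$. Let $L\le N-1$ be the largest number of edges in a directed path. For $0<\beta<1$ and given $(s_0,d_0)$, the problem is

$$
\begin{aligned}
\text{minimize}\quad&\sum_{t\ge0}\beta^t\|s_t\|^2\\
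\text{subject to}\quad&s_{t+1}=s_t+Rd_t-Su_t,\qquad d_{t+1}=u_t,\qquad u_t\ge0 .
\end{aligned}
$$

Here $s_t$ is stored material and $d_t$ is material in transit. Dropping $u_t\ge0$ gives the problem of [1].

Put $w_t=s_t+Rd_t$ and $y_t=s_{t+1}$. The optimal cost is $\|s_0\|^2+\beta J(w_0)$, where

$$
J(w)=\min_{u\ge0}\sum_{t\ge0}\beta^t\|y_t\|^2,\qquad
y_t=w_t-Su_t,\quad w_{t+1}=y_t+Ru_t,\quad w_0=w. \tag{1}
$$

The vector $w$ may have entries of either sign. Section III treats all directed graphs. Later sections use the following assumptions.

**Assumption 1.** With orientations ignored, $G$ is a tree.

**Assumption 2.** $G$ is an outward tree: Assumption 1 holds and all edges point away from one root.

Under Assumption 2, $p(c)$ is the parent of $c$, and $T_c$ consists of $c$ and its descendants. We then index each edge by its receiver. All proofs are in the Appendix.

## III. Finite-horizon reduction

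For an input with finite cost and an edge $e:p\to c$, define

$$
\sigma_{t,e}=\beta y_{t+1,c}-y_{t,p},\qquad
g_{t,e}=\sum_{k\ge t}\beta^{k-t}\sigma_{k,e}. \tag{2}
$$

**Lemma 1.** The minimum in (1) is attained, and the optimal sequence $y$ is unique. Under Assumption 1 the optimal input is also unique. A nonnegative input with finite cost is optimal if and only if

$$
g_{t,e}\ge0,\qquad g_{t,e}u_{t,e}=0\qquad\text{for all }t,e. \tag{3}
$$

On a tree we write $u_t=F(w_t)$ for the optimal feedback.

**Theorem 1.** For every directed graph, every $w\in\mathbb R^N$, and every optimal input of (1), the following hold.

(a) $y_0\le y_1\le\dots\le y_L$, and $y_t=y_L$ for all $t\ge L$.

(b) If $w\ge0$, then $y_t\ge0$ for all $t$.

(c) If $G$ has no directed cycle, then $u_t=0$ for all $t\ge L$.

By (a), storage is drawn down only in the first step. Afterwards a vertex forwards at most what has just arrived. This resembles the absence of intermediate storage in minimum-cost flows over time with linear transport costs [10]. By (b), the constraint $s_t\ge0$ is redundant when the initial state is nonnegative.

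**Corollary 1.** For every $T\ge L$, $J(w)$ is the minimum of

$$
\sum_{t<T}\beta^t\|y_t\|^2+\frac{\beta^T}{1-\beta}\|y_T\|^2 \tag{4}
$$

over $u_0,\dots,u_T\ge0$, subject to $u_{T,e}=0$ unless a directed cycle can be reached from the receiver of $e$. Every minimizer extends to an optimal input of (1). Under Assumption 1, $F$ is continuous, and $\mathbb R^N$ is covered by finitely many polyhedral cones on each of which $F$ is linear.

Thus model predictive control based on (4) is exactly optimal at every state.

## IV. Explicit solution on trees

### A. Height components

Under Assumption 1, there is a unique integer function $h$ with minimum zero such that $h(c)=h(p)+1$ on every edge $p\to c$. As in [1], let $\mathcal C_a$ be the set of connected components of the subgraph induced by $\{v:h(v)\ge a\}$. Put

$$
\mu_v=\beta^{-h(v)},\qquad M=\operatorname{diag}(\mu_v),\qquad \lambda_t=M^{-1}y_t .
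$$

We call $\lambda_{t,v}$ the *level* of $v$. For a component $\Omega$ with incidence matrix $C_\Omega$, define

$$
\Phi_\Omega(w)=\min_{x\ge0}\sum_{v\in\Omega}\frac{\bigl(w_v+(C_\Omega x)_v\bigr)^2}{\mu_v}. \tag{5}
$$

The minimizer is unique because $C_\Omega$ has full column rank. Problem (5) is the dual of an isotonic regression [11]: the numbers $(w_v+(C_\Omega x)_v)/\mu_v$ form the $\mu$-weighted least-squares fit to $w_v/\mu_v$ that is nondecreasing along edges. Set

$$
J_{\rm iso}(w)=\frac{\Phi_V(w)}{1-\beta}+\sum_{a=1}^{\max h}\beta^{-a}\sum_{\Omega\in\mathcal C_a}\Phi_\Omega(w). \tag{6}
$$

Without the constraint $x\ge0$, (5) equals $w(\Omega)^2/\mu(\Omega)$, and (6) becomes the explicit Riccati formula of [1].

**Definition 1.** A *late merge* consists of four distinct vertices with edges $v_1\to v_0\leftarrow v_2\leftarrow v_3$.

**Theorem 2.** Under Assumption 1, $J\ge J_{\rm iso}$, and the following are equivalent.

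(i) $G$ has no late merge.

(ii) $J(w)=J_{\rm iso}(w)$ for every $w$.

(iii) For every $w$, the optimal levels obey the max-consensus iteration

$$
\lambda_{t+1,c}=\max\Bigl(\{\lambda_{t,c}\}\cup\{\lambda_{t,p}:p\to c\}\Bigr). \tag{7}
$$

If these hold and $e:p\to c$, then $F_e(w)$ is entry $e$ of the minimizer of (5) for the component in $\mathcal C_{h(p)}$ that contains $p$. If (i) fails, then (ii) and (iii) fail at some $w\ge0$.

### B. A nonlinear RI implementation

Outward trees have no late merge. On these trees the levels also determine the state. Define

$$
U_c(\lambda)=\sum_{z\in T_c}\mu_z\Bigl(\lambda_{p(c)}-\max_{v\in[c,z]}\lambda_v\Bigr)_+,
\qquad Y(\lambda)=M\lambda+SU(\lambda). \tag{8}
$$

**Theorem 3.** Under Assumption 2, $Y$ is a bijection of $\mathbb R^N$, and

$$
F=U\circ Y^{-1}.
$$

The coordinates $\lambda=Y^{-1}(w)$ are

$$
\lambda_v=\min\Bigl\{\frac{w(B)}{\mu(B)}:\ v\in B\subseteq T_v,\ B\text{ connected}\Bigr\}. \tag{9}
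$$

Optimal trajectories satisfy $w_t=Y(\lambda_t)$. Hence $Y$ conjugates the optimal closed loop to (7).

The ratio in (9) has the form of Horn's index for scheduling with tree precedences [12]. The unconstrained controller corresponds to always taking $B=T_v$ and using $U_c=\mu(T_c)(\lambda_{p(c)}-\lambda_c)$.

The bound $L$ in Theorem 1 is attained on every outward tree. If all material starts at the root, then only the root has a positive level, and (7) reaches the deepest leaf at time $L$.

### C. Four-storage example

Take the path $4\to3\to2\to1$ of [1] with $\beta=1/2$, so that $\mu=(8,4,2,1)$. At $w=(24,0,6,8)$, the unconstrained flows into vertices $1,2,3$ are $(-8,\,12/7,\,82/15)$.

Equation (9) gives $\lambda_0=(3,0,1,2)$, and (8) gives $F(w)=(0,4,6)$. Clipping the unconstrained input at zero is therefore not optimal. The levels evolve as

$$
(3,0,1,2)\ \to\ (3,1,2,2)\ \to\ (3,2,2,2)
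$$

and then remain constant.

## V. Online feedback implementation

### A. Outward trees

The equation $Y(\lambda)=w$ can be solved in one sweep from the leaves to the root. The sweep is the pooling procedure with mergeable heaps known from isotonic regression on rooted trees [13]. The controller needs its intermediate averages, rather than its final fit.

Each vertex passes a heap of pairs $(k,\omega)$, ordered by the key $k$, to its parent. Vertex $v$ acts as follows.

1. Set $\bar w=w_v$ and $\bar\mu=\mu_v$.
2. While the children's heaps contain a key below $\bar w/\bar\mu$, remove a pair $(k,\omega)$ with smallest key. Add $k\omega$ to $\bar w$ and $\omega$ to $\bar\mu$.
3. Set $\lambda_v=\bar w/\bar\mu$. The flow to a child is the sum of $\omega(\lambda_v-k)$ over the pairs removed from that child's heap.
4. Merge the children's heaps and insert $(\lambda_v,\bar\mu)$.

**Proposition 1.** Under Assumption 2, the sweep computes $F(w)$ in $O(N\log N)$ operations. For every $n$, there is an outward tree with $N=2n$ on which $F$ has at least $n!$ distinct linear pieces. On that tree, every computation tree for $F$ that uses real constants, the four arithmetic operations, and sign tests has depth $\Omega(N\log N)$.

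### B. Trees with one merging vertex

An *inward spider* is a union of directed paths that end at a common sink and are otherwise disjoint. Reversing its edges gives an outward tree.

**Theorem 4.** Fix $\beta=1/2$. Given a directed tree, a rational vector $w$ in binary, and an edge $e$, deciding whether $F_e(w)>0$ is P-complete under logarithmic-space reductions. It remains P-complete for inward spiders with $w\ge0$.

The unconstrained feedback has an explicit formula for every orientation [1]. By contrast, unless P = NC, no algorithm evaluates the one-way feedback exactly on all inward spiders in polylogarithmic time with polynomially many processors.

## VI. Conclusions

With unit delays and a pure storage cost, one-way transportation LQ control reduces to a finite horizon on every directed graph. On trees, the height decomposition holds for all states exactly when there is no late merge. On outward trees, the optimal closed loop is max-consensus in explicit piecewise linear coordinates. A single merging vertex can make exact evaluation P-complete. Whether the feedback can be evaluated in nearly linear sequential time on all trees is left open, as is the effect of link capacities.

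## Appendix: Proofs

For $t\ge1$ we write

$$
\delta_t=y_t-y_{t-1}=Ru_{t-1}-Su_t . \tag{10}
$$

Together with $y_0=w-Su_0$, this is equivalent to the dynamics in (1).

### Proof of Lemma 1

Use the Hilbert norm $(\sum_t\beta^t\|u_t\|^2)^{1/2}$ on sequences. We have $y_t=w+\sum_{k<t}Cu_k-Su_t$, and a delay by $k$ steps has norm $\beta^{k/2}$. Hence $u\mapsto y$ is continuous and affine. Moreover,

$$
\mathbf 1^\top u_t=\mathbf 1^\top w-\mathbf 1^\top y_t .
$$

A nonnegative input with finite cost therefore has finite norm. The zero input has finite cost, and the same identity bounds each $u_t$ along a minimizing sequence. A diagonal subsequence and Fatou's lemma give a minimizer. Strict convexity in $y$ makes $y$ unique.

The cost is convex and differentiable on the Hilbert space. Its partial derivative with respect to $u_{t,e}$ is $2\beta^tg_{t,e}$. Varying one entry shows that (3) is necessary, and the gradient inequality shows that it is sufficient.

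Finally, let $G$ be a tree, and let $u$ be the difference of two inputs with the same $y$. Then $Su_0=0$ and $Su_t=Ru_{t-1}$. At a leaf, these equations force $u$ to vanish at all times on the incident edge. Removing leaves one by one gives $u=0$. ∎

### Proof of Theorem 1

By (2), $g_t=\sigma_t+\beta g_{t+1}$. Suppose $u_{t,e}>0$ for $e:p\to c$. Then $g_{t,e}=0$, so $\sigma_{t,e}=-\beta g_{t+1,e}\le0$. If $t\ge1$, then also $\sigma_{t-1,e}=g_{t-1,e}\ge0$. Since $\sigma_{t,e}-\sigma_{t-1,e}=\beta\delta_{t+1,c}-\delta_{t,p}$, we obtain

$$
u_{t,e}>0,\ t\ge1\quad\Longrightarrow\quad\beta\delta_{t+1,c}\le\delta_{t,p}. \tag{11}
$$

*Monotonicity.* Suppose $\delta_{t,p}<0$. By (10), some edge $p\to c$ is used at time $t$, and (11) gives $\delta_{t+1,c}\le\delta_{t,p}/\beta<0$. Repeating the argument gives $\|\delta_{t+k}\|\ge\beta^{-k}|\delta_{t,p}|$ for all $k$. This contradicts finiteness of the cost, so $\delta_t\ge0$. By (10), it follows that

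$$
\text{a vertex that sends at time }t\ge1\text{ has an incoming edge used at time }t-1. \tag{12}
$$

*Settling.* Suppose $\delta_{t,v_t}>0$ for a vertex $v_t$. By (10), some edge $v_{t-1}\to v_t$ is used at time $t-1$. If $t-1\ge1$, then (11) gives $\delta_{t-1,v_{t-1}}>0$. Continuing backwards gives a walk $v_0\to\dots\to v_t$. Its edge $v_k\to v_{k+1}$ is used at time $k$, and $\delta_{k,v_k}>0$ for $1\le k\le t$.

We show that this walk is a path. Put $\pi_k=\sum_{l\ge k}\beta^ly_l$, so that $\beta^kg_{k,e}=\pi_{k+1,c}-\pi_{k,p}$. Along the walk, (3) gives

$$
\pi_{k+1,v_{k+1}}=\pi_{k,v_k},\qquad \pi_{k+2,v_{k+1}}\ge\pi_{k+1,v_k}.
$$

If $v_i=v_j=v$ with $i<j$, then $\pi_{j,v}=\pi_{i,v}$ and $\pi_{j+1,v}\ge\pi_{i+1,v}$. Equivalently,

$$
\sum_{k=i}^{j-1}\beta^ky_{k,v}=0,\qquad\sum_{k=i}^{j-1}\beta^ky_{k+1,v}\le0 .
$$

Subtraction gives $\sum_{k=i}^{j-1}\beta^k\delta_{k+1,v}\le0$. This is impossible, because all terms are nonnegative and the last is positive. Hence $t\le L$, which proves (a).

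For (b), let $p$ minimize $y_{0,p}$, and suppose $y_{0,p}<0$. Since $w_p\ge0$, some edge $e:p\to c$ is used at time $0$. Then $\sigma_{0,e}\le0$, so

$$
y_{0,c}\le y_{1,c}\le y_{0,p}/\beta<y_{0,p},
$$

a contradiction. Thus $y_0\ge0$, and (a) gives (b).

For (c), if $u_t\ne0$, then (12) produces a directed walk with $t+1$ edges. Without directed cycles this walk is a path, so $t<L$. ∎

### Proof of Corollary 1

At every vertex from which a directed cycle can be reached, fix an outgoing edge to another such vertex. Given a feasible point of (4), forward all later arrivals along these edges. Then $y_t=y_T$ for $t\ge T$, and the infinite-horizon cost equals (4).

Conversely, an optimal input of (1) has $\delta_t=0$ for $t>T$. By (10), every edge used at time $T$ then continues to an infinite directed walk. The truncated input is thus feasible for (4) and has the same cost.

On a tree, $u_T=0$, and the last paragraph of the proof of Lemma 1 shows that (4) is strictly convex in the remaining inputs. Its minimizer is therefore the projection of a linear function of $w$ onto an orthant in a fixed inner product. This gives the last claim. ∎

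### Proof of Theorem 2

We first prove the lower bound. We then reduce (ii) and (iii) to the inequality $\sigma\ge0$, and finally decide when that inequality always holds.

*Step 1: the lower bound.* We regroup the cost as in [1]. Take the optimal input, an integer $a\le\max h$, and $\Omega\in\mathcal C_a$. For each edge $e:p\to c$ of $\Omega$, put

$$
x^a_e=\sum_{t=0}^{h(p)-a}u_{t,e}\ge0 .
$$

Summing the dynamics gives $y_{h(v)-a,v}=w_v+(C_\Omega x^a)_v$ for $v\in\Omega$. Indeed, edges leaving $v$ stay in $\Omega$. An edge from outside can enter $v$ only if $h(v)=a$, and it does not affect $y_{0,v}$.

Each pair $(t,v)$ occurs for exactly one pair $(a,\Omega)$, and $\beta^{h(v)-a}=\beta^{-a}/\mu_v$. Hence

$$
J(w)=\sum_{a\le\max h}\beta^{-a}\sum_{\Omega\in\mathcal C_a}\sum_{v\in\Omega}
\frac{\bigl(w_v+(C_\Omega x^a)_v\bigr)^2}{\mu_v}\ \ge\ J_{\rm iso}(w),
$$

where we used $\mathcal C_a=\{V\}$ for $a\le0$. Equality holds exactly when every $x^a$ minimizes (5). In that case $x_e^{h(p)}=u_{0,e}$ gives the stated formula for $F_e$.

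*Step 2: reduction to $\sigma\ge0$.* Fix $w$. For $e:p\to c$,

$$
\sigma_{t,e}=\mu_p(\lambda_{t+1,c}-\lambda_{t,p}). \tag{13}
$$

The partial derivative of the objective in (5) with respect to $x_e$, evaluated at $x^a$, is $2\sigma_{h(p)-a,e}/\mu_p$. Therefore $J(w)=J_{\rm iso}(w)$ implies $\sigma\ge0$. By (13), so does (7).

Conversely, suppose $\sigma\ge0$. Then (2) and (3) give

$$
u_{t,e}>0\quad\Longrightarrow\quad\sigma_{k,e}=0\ \text{ for all }k\ge t. \tag{14}
$$

The partial derivatives at $x^a$ are thus nonnegative, and they vanish where $x^a_e>0$. So every $x^a$ is a minimizer, and $J(w)=J_{\rm iso}(w)$.

Theorem 1(a) and (13) give "$\ge$" in (7). If $\lambda_{t+1,c}>\lambda_{t,c}$, then some edge $p\to c$ is used at time $t$, and (14) gives $\lambda_{t+1,c}=\lambda_{t,p}$. Hence (7) holds.

*Step 3: a negative $\sigma$ requires a late merge.* Suppose $\sigma_{t,e}<0$ for $e:p\to c$. Since $g_{t,e}\ge0$, there is $k>t$ with $\sigma_{k,e}>\sigma_{k-1,e}$. This means that

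$$
\beta\delta_{k+1,c}>\delta_{k,p}\ge0 .
$$

By (11), $u_{k,e}=0$. Since $\delta_{k+1,c}>0$, another edge $p'\to c$ is used at time $k\ge1$. By (12), $p'$ has an incoming edge. In a tree these three edges form a late merge.

*Step 4: a late merge produces a negative $\sigma$.* Given a late merge, take

$$
w=\hat e_{v_1}+\frac{\mu(V)}{\mu_{v_1}}\hat e_{v_3},
$$

and suppose $\sigma\ge0$, so that (7) holds. Theorem 1(b) gives $0\le y_0\le w$. Hence $\lambda_0$ vanishes outside $\{v_1,v_3\}$, only these two vertices can send at time $0$, and $\lambda_{0,v_1}\le1/\mu_{v_1}$.

Since $u_L=0$, conservation of material and (7) give $w(V)=y_L(V)\le\mu(V)\max_v\lambda_{0,v}$. This maximum exceeds $1/\mu_{v_1}$, so $\lambda_{0,v_3}>\lambda_{0,v_1}$.

Let $e:v_1\to v_0$, and let $A$ be the component of $G-e$ containing $v_1$. No edge enters $A$, so the levels in $A$ never exceed $\lambda_{0,v_1}$. For $t\ge1$ we have $\lambda_{t+1,v_0}\ge\lambda_{0,v_3}$, and hence $\sigma_{t,e}>0$. By (14), $e$ is never used.

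Thus $y_L(A)=1$, which forces $\lambda_{0,v_1}>0$. Also, nothing is sent to $v_0$ at time $0$, because $v_3$ is not adjacent to $v_0$. Therefore $y_{1,v_0}\le y_{0,v_0}=0$ and $\sigma_{0,e}<0$, a contradiction. ∎

### Proof of Theorem 3

For given $\lambda$, define

$$
\psi_v(\theta)=\sum_{z\in T_v}\mu_z\Bigl(\theta-\max_{[v,z]}\lambda\Bigr)_+,\qquad
\varphi_v(\theta)=\mu_v\theta+\sum_{c:\,p(c)=v}\psi_c(\theta).
$$

Then $U_c(\lambda)=\psi_c(\lambda_{p(c)})$, and row $v$ of $Y(\lambda)=w$ reads $\varphi_v(\lambda_v)=w_v$. The function $\varphi_v$ is an increasing bijection of $\mathbb R$ that depends only on the coordinates of proper descendants of $v$. Solving from the leaves shows that $Y$ is a bijection.

For $\theta\ge\lambda_v$ and any real $k$,

$$
(\theta-\max\{\lambda_v,k\})_+=(\theta-k)_+-(\lambda_v-k)_+ .
$$

Also $\psi_v(\theta)=0$ for $\theta\le\lambda_v$. Therefore

$$
\psi_v=(\varphi_v-w_v)_+ . \tag{15}
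$$

Induction from the leaves now gives $\varphi_v(\theta)-w_v=\max_B\,(\theta\mu(B)-w(B))$, with $B$ as in (9). The zero of this function is the minimum in (9).

Now consider the optimal trajectory. By Theorem 2, $\lambda_{t,z}$ is the maximum of $\lambda_0$ over $z$ and its ancestors within distance $t$. Fix a nonroot vertex $c$, and put $t(z)=h(z)-h(p(c))$ for $z\in T_c$. Then

$$
\delta_{t(z),z}=\mu_z\Bigl(\lambda_{0,p(c)}-\max_{[c,z]}\lambda_0\Bigr)_+ .
$$

On the other hand, (10) gives

$$
\delta_{t(z),z}=u_{t(z)-1,z}-\sum_{z':\,p(z')=z}u_{t(z')-1,z'}.
$$

The sum over $z\in T_c$ telescopes to $u_{0,c}$. Hence $u_0=U(\lambda_0)$ and $w=y_0+Su_0=Y(\lambda_0)$. Tails of optimal inputs are optimal, so the same identities hold at every time. ∎

### Proof of Proposition 1

We show by induction that the heap of $v$ represents $\psi_v(\theta)$ as $\sum\omega(\theta-k)_+$. Step 2 removes keys in nondecreasing order, and each updated average exceeds the key just removed. At termination, all removed keys lie below $\bar w/\bar\mu$ and no remaining key does. For $\theta\ge\bar w/\bar\mu$ we therefore have

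$$
\varphi_v(\theta)-w_v=\bar\mu\theta-\bar w+\sum_{\text{remaining}}\omega(\theta-k)_+ .
$$

This vanishes at $\bar w/\bar\mu$. So Step 3 returns $\lambda_v$ and the flows $\psi_c(\lambda_v)$, and (15) shows that Step 4 represents $\psi_v$.

There are $N$ insertions, at most $N$ removals, and fewer than $N$ merges. A temporary heap holding the smallest key of each child identifies the next pair to remove. With mergeable heaps the total work is $O(N\log N)$.

For the lower bound, take a path $a_n\to\dots\to a_1$ and edges $a_1\to b_j$ for $1\le j\le n$. For a permutation $\pi$, consider the open cone

$$
\lambda_{b_{\pi(1)}}<\lambda_{a_1}<\lambda_{b_{\pi(2)}}<\lambda_{a_2}<\dots<\lambda_{b_{\pi(n)}}<\lambda_{a_n}.
$$

On this cone, $Y$ is given by an invertible matrix $Y_\pi$. By (8), its entry $(a_i,b_j)$ is nonzero exactly when $j=\pi(i)$. On the open image of the cone, $F$ is given by a matrix $F_\pi$ with $I-SF_\pi=MY_\pi^{-1}$. The $n!$ matrices $F_\pi$ are therefore distinct.

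Each leaf of a computation tree returns one rational map. For each $\pi$, some leaf is reached on a subset of the image cone with positive measure, so its rational map equals $F_\pi$. There are thus at least $n!$ leaves, and the depth is at least $\log_3 n!$. ∎

### Averaging programs

The proof of Theorem 4 uses programs on real registers $x_0,\dots,x_n$ with two kinds of instruction.

- $\mathrm{avg}(I)$, where $I\subseteq\{1,\dots,n\}$ and $1\le|I|\le2$, replaces $x_0$ and all $x_i$ with $i\in I$ by $(2x_0+\sum_{i\in I}x_i)/(2+|I|)$.
- $\mathrm{cavg}(i)$ performs $\mathrm{avg}(\{i\})$ if $x_i>x_0$, and does nothing otherwise.

Both preserve the cube $[-1,1]^{n+1}$ and are nonexpansive in the maximum norm. For $\mathrm{cavg}(i)$, this follows by writing the new pair as $(\max\{x_0,\bar x\},\min\{x_i,\bar x\})$, where $\bar x$ is the weighted average. Both properties persist if the weight $2$ of $x_0$ is replaced by any positive number.

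**Lemma 2.** Given a circuit of binary AND and OR gates with $\nu$ nodes and assigned inputs, put $\eta=2^{-7\nu-2}$. In logarithmic space one can construct a program, a dyadic initial vector $b$ in the cube, and an index $i^\star\ge1$ with the following property. At termination, $x_{i^\star}-x_0\ge\eta$ if the circuit is true, and $x_{i^\star}-x_0\le-\eta$ otherwise.

*Proof.* We first allow two further instructions, with constants $\rho\in[0,1]$. The instruction $\mathrm{set}(\rho)$ assigns $x_0=\rho$. The instruction $\mathrm{cap}(i,\rho)$ assigns $x_0=\rho$ and replaces $x_i$ by $\min\{x_i,\rho\}$. These also preserve the cube and are nonexpansive.

Give each node a register, and initialize each input register to its truth value. We maintain the following invariant: after $k$ gates, every input and every evaluated gate holds $\alpha=2^{-7k}$ times its truth value.

Let the next gate $l$ have predecessors $i$ and $j$. If they coincide, treat the gate as an OR of $i$ and a fresh zero register. Put $\rho=0$ for OR and $\rho=\alpha/16$ for AND. Initialize register $l$ to $-2\rho$, take fresh zero registers $i',j'$, and run

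$$
\begin{gathered}
\mathrm{set}(0),\ \mathrm{avg}(\{i,i'\}),\quad
\mathrm{set}(0),\ \mathrm{avg}(\{j,j'\}),\quad
\mathrm{set}(0),\ \mathrm{avg}(\{i',j'\}),\\
\mathrm{set}(\rho),\ \mathrm{cavg}(i'),\ \mathrm{avg}(\{l\}).
\end{gathered}
$$

The first line divides $x_i$ and $x_j$ by $4$. It leaves $x_{i'}=r\alpha/16$, where $r$ is the number of true predecessors. The second line gives $x_l=\frac29(r\alpha/16-\rho)_+$. This is zero for a false gate and at least $\alpha/72$ for a true gate. Capping all inputs and evaluated gates, including $l$, at $\alpha/128$ restores the invariant.

After the last gate, run $\mathrm{set}(\alpha/2)$ with the final value of $\alpha$, and let $i^\star$ be the output register. The difference $x_{i^\star}-x_0$ then has the required sign and magnitude at least $2\eta$.

It remains to remove the extra instructions. Put $q=40\nu$. Replace each $\mathrm{cap}(i,\rho)$ by $q$ repetitions of $\mathrm{set}(\rho),\mathrm{cavg}(i)$, followed by $\mathrm{set}(\rho)$. The error is at most $2\cdot3^{-q}$. Then replace each $\mathrm{set}(\rho)$ by $q$ averages, each with one fresh register initialized to $\rho$. These registers are never used again, and the error in the other registers is at most $2(2/3)^q$.

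By nonexpansiveness the errors add. There are at most $\nu^2(q+7)$ replacements, so the total error is at most $2\nu^2(q+7)(2/3)^q\le\eta/2$. The construction uses only counters of polynomial range. ∎

### Proof of Theorem 4

Rational convex quadratic programs can be solved exactly in polynomial time [14]. Corollary 1 and uniqueness of the optimal input therefore give membership in P.

For hardness we reduce from the monotone circuit value problem, which is P-complete under logarithmic-space reductions [15]. The idea is that the discounted future levels of the legs of a spider run the program of Lemma 2 backwards in time. Widely separated conductance scales are used in a similar way in [16] to make resistor–diode networks compute in one direction. Here the discount supplies the separation.

Take the program from Lemma 2. Number its instructions $K,K-1,\dots,1$ in order of execution, and append $\mathrm{cavg}(i^\star)$ as instruction $0$. Put

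$$
D=K+7\nu+7,\qquad\tau_k=1+kD\quad(0\le k\le K),\qquad T=\tau_K,\qquad\tau_{K+1}=\infty .
$$

The spider has sink $o$ and legs $(i,T)\to\dots\to(i,1)\to o$ for $0\le i\le n$. Define

$$
m_\tau=1-2^{-\min\{\tau,T\}},\qquad W_\tau=\operatorname{diag}(1+m_\tau,m_\tau,\dots,m_\tau)\in\mathbb R^{(n+1)\times(n+1)} .
$$

*Step 1: a family of trajectories.* A *schedule* consists of vectors $\ell_\tau\in\mathbb R^{n+1}$ and numbers $f_{\tau,i}$ for $\tau\ge1$ and $1\le i\le n$. We require $\ell_\tau=\ell_T$ and $f_{\tau,i}=0$ for $\tau>T$. With $\ell_0=0$, put

$$
\Delta_\tau=\ell_\tau-\ell_{\tau-1},\qquad
f_{\tau,0}=\Delta_{\tau,0}-\sum_{i\ge1}f_{\tau,i},\qquad
\gamma_{\tau,i}=\sum_{k\ge\tau}2^{-k}(\ell_{k,0}-\ell_{k,i}).
$$

In this proof, index edges by their senders, and set

$$
y_{t,o}=\ell_{t,0},\qquad y_{t,(i,j)}=2^{-j}\ell_{t+j,i},\qquad
u_{t,(i,j)}=f_{t+j,i}+m_{j-1}\Delta_{t+j,i}. \tag{16}
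$$

These sequences satisfy (10). At $(i,j)$ with $j<T$, this follows from $m_j-m_{j-1}=2^{-j}$. At $(i,T)$ both sides vanish, and at $o$ it is the definition of $f_{\tau,0}$. The initial state $w=y_0+Su_0$ has $w_o=0$ and

$$
(w_{(i,j)})_{i=0}^n=W_j\ell_j-W_{j-1}\ell_{j-1}-\sum_{i\ge1}f_{j,i}(\hat e_0-\hat e_i). \tag{17}
$$

On edges inside a leg, $\sigma=0$. On the edge $(i,1)\to o$, we have $g_t=2^t\gamma_{t+1,i}$. Also $\gamma_\tau=2^{T-\tau}\gamma_T$ for $\tau>T$. By Lemma 1, (16) is therefore optimal if

$$
\Delta_{\tau,i}\ge0,\quad f_{\tau,i}\ge0,\quad\gamma_{\tau,i}\ge0,\quad f_{\tau,i}\gamma_{\tau,i}=0
\qquad(1\le\tau\le T,\ 0\le i\le n). \tag{18}
$$

In that case $w\ge0$, and the first input on $(i^\star,1)\to o$ is $f_{1,i^\star}$. Note that $w$, $\Delta$, $f_{\tau,0}$, and $\gamma$ depend linearly on the schedule.

*Step 2: a quadratic program that runs the instructions.* Associate with instruction $k$ a cone $\mathcal K_k$. It is $\{x:x_i=x_0,\ i\in I\}$ for $\mathrm{avg}(I)$, and $\{x:x_i\le x_0\}$ for $\mathrm{cavg}(i)$. Define the diagonal matrices

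$$
\Gamma_k=\sum_{\tau_k\le\tau<\tau_{k+1}}2^{-\tau}W_\tau^{-1}.
$$

Fix $X_{K+1}=b$, and let $X_k\in\mathcal K_k$, $0\le k\le K$, minimize

$$
\tfrac12\sum_{k=0}^K(X_k-X_{k+1})^\top\Gamma_k^{-1}(X_k-X_{k+1}).
$$

Put $Z_k=\Gamma_k^{-1}(X_k-X_{k+1})$ and $Z_{-1}=0$. The optimality conditions are

$$
Z_k-Z_{k-1}=\sum_{i\ge1}\zeta_{k,i}(\hat e_0-\hat e_i). \tag{19}
$$

Here $\zeta_{k,i}=0$ unless instruction $k$ involves $i$. For $\mathrm{cavg}(i)$, we also have $\zeta_{k,i}\ge0$ and $\zeta_{k,i}(X_{k,0}-X_{k,i})=0$.

Let $\Pi_k$ be the projection onto $\mathcal K_k$ in the inner product given by $\Gamma_k^{-1}$. The same conditions say that

$$
X_k=\Pi_k(X_{k+1}+\Gamma_kZ_{k-1}). \tag{20}
$$

The map $\Pi_k$ is instruction $k$ with the weight $2$ replaced by $(\Gamma_k)_{11}/(\Gamma_k)_{00}$. This ratio is an average of the numbers $1+1/m_\tau$ with $\tau\ge\tau_k$. For $k\ge1$ it lies in $[2,2+2^{-D}]$. On the cube, $\Pi_k$ then differs from the instruction by at most $2^{-D}$ in the maximum norm.

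Since $m_\tau$ is nondecreasing, $\Gamma_k\le2^{1-D}\Gamma_{k-1}$. With $\Lambda=\max_k\|X_k\|_\infty$, this gives $\|\Gamma_kZ_{k-1}\|_\infty\le2^{2-D}\Lambda$. Equation (20) and nonexpansiveness give $\Lambda\le1+K2^{2-D}\Lambda$, so $\Lambda\le2$.

Each of the instructions $K,\dots,1$ thus adds an error of at most $2^{3-D}+2^{-D}$. Hence $X_1$ is within $9K2^{-D}<\eta/2$ of the program's output. Since $X_0=\Pi_0(X_1)$, equation (19) and Lemma 2 give

$$
\zeta_{0,i^\star}>0\iff X_{1,i^\star}>X_{1,0}\iff\text{the circuit is true}. \tag{21}
$$

*Step 3: the corresponding schedule.* Define

$$
\ell'_\tau=\begin{cases}W_\tau^{-1}Z_k,&\tau_k\le\tau<\tau_{k+1},\ k<K,\\[2pt]
W_T^{-1}\Gamma_K^{-1}X_K,&\tau\ge T.\end{cases}
$$

For $i\ge1$, put $f'_{\tau_k,i}=\zeta_{k,i}$, and put $f'_{\tau,i}=0$ at all other times. Telescoping gives $\sum_{\tau\ge\tau_k}2^{-\tau}\ell'_\tau=X_k$, so

$$
\gamma'_{\tau_k,i}=X_{k,0}-X_{k,i}.
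$$

By (17) and (19), the initial state $w'$ of this schedule is $\Gamma_K^{-1}b=2^{T-1}W_Tb$ on the vertices $(i,T)$ and zero elsewhere. In particular, $w'$ can be written down without knowing $X$.

The diagonal entries of $\Gamma_k$ are at least $2^{-T-1}$, so $\|Z_k\|_\infty\le2^{T+3}$. Hence all entries of $\ell'$ and $\zeta$ have magnitude at most $2^{T+4}$. All entries of $\Delta'$, $f'$, and $\gamma'$ then have magnitude at most $2^{T+6}$.

*Step 4: enforcing the signs.* We add an explicit schedule with slack. For $1\le\tau\le T$ and $i\ge1$, put

$$
(\bar f_{\tau,i},\bar\gamma_{\tau,i})=
\begin{cases}
(1,0),&\tau=\tau_k\text{ and instruction }k\text{ is }\mathrm{avg}(I)\text{ with }i\in I,\\
(0,0),&\tau=\tau_k\text{ and instruction }k\text{ is }\mathrm{cavg}(i),\\
(0,1),&\text{otherwise.}
\end{cases}
$$

With $\bar\gamma_{T+1,i}=\bar\gamma_{T,i}/2$, define for $1\le\tau\le T$

$$
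\bar\ell_{\tau,0}=2^{T+2}\tau,\qquad
\bar\ell_{\tau,i}=\bar\ell_{\tau,0}-2^\tau(\bar\gamma_{\tau,i}-\bar\gamma_{\tau+1,i}).
$$

This schedule has the prescribed values $\bar\gamma_{\tau,i}$. It also has $\bar\Delta_{\tau,i}\ge1$ and $\bar f_{\tau,0}\ge1$ for $1\le\tau\le T$.

Add to it $\varepsilon=2^{-T-6}$ times the schedule of Step 3. The bounds in Step 3 give $\Delta\ge0$ and $f_{\tau,0}\ge0$, and $\gamma_{\tau,0}=0$ by definition. For $i\ge1$, the three cases above give, respectively,

- $f_{\tau,i}=1+\varepsilon\zeta_{k,i}\ge0$ and $\gamma_{\tau,i}=0$;
- $(f_{\tau,i},\gamma_{\tau,i})=\varepsilon(\zeta_{k,i},X_{k,0}-X_{k,i})$, a nonnegative pair with product zero;
- $f_{\tau,i}=0$ and $\gamma_{\tau,i}=1+\varepsilon\gamma'_{\tau,i}\ge0$.

Thus (18) holds. At the nonnegative state $w=\bar w+\varepsilon w'$, the optimal first input on $(i^\star,1)\to o$ is $\varepsilon\zeta_{0,i^\star}$. By (21), it is positive exactly when the circuit is true.

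The spider has $1+(n+1)T$ vertices, which is polynomial in $\nu$. Each entry of $w$ is obtained by a bounded number of additions and multiplications of explicit dyadic numbers of polynomial length. The reduction therefore runs in logarithmic space. ∎
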